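# Low-Rank Inexact Centering in the SDP and the Monotone SDLCP: The Max-Cut Relaxation in $O(n^{2.695})$ Expected Arithmetic Operations per Digit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study SDPs (semidefinite programs) whose $n\times n$ constraint matrices are linear combinations of $N$ given rank-one matrices, where $n\le N\le n^2$. The cost matrix may be dense. Assume that there are optimal solutions with no duality gap, and that a bound $b$ on them and on the data is given. We present a randomized path-following method that computes an $\epsilon$-approximate solution in an expected number $O(\sqrt n\,N^{2.195}\log(nb/\epsilon))$ of real arithmetic operations. When $N=O(n)$, as in the max-cut relaxation, this lowers the exponent of $n$ from $\omega+1/2\approx2.872$ to $2.695$. With classical matrix multiplication it lowers the exponent from $3.5$ to $3.25$, up to logarithmic factors. The method relaxes the centrality equation into a one-sided matrix inequality that has solutions of low rank. Its convergence is proved for the monotone SDLCP (semidefinite linear complementarity problem).

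**Key words** Interior-Point Methods, Semidefinite Programming, Semidefinite Linear Complementarity Problem, Inexact Computation, Low-Rank Approximation, Max-Cut

## 1. Introduction.

Interior-point methods solve an SDP with $n\times n$ matrices in $O(\sqrt n\log(1/\epsilon))$ iterations. This paper deals with their total cost when the constraint matrices are given in the form

$$A_i=\sum_{j=1}^N E_{ji}\,v_jv_j^T\qquad(i=1,2,\ldots,m)\tag{1}$$

with vectors $v_j\in\mathbb R^n$ and an $N\times m$ matrix $E$. No structure is required of the cost matrix $A_0$. Examples are

- the max-cut relaxation of Goemans-Williamson [7], where $N=n$,
- every SDP whose constraint matrices vanish outside the diagonal and $z$ symmetric pairs of positions, such as the Lovász theta problem of a graph with $z$ edges; the vectors $e_i$ and $e_i+e_j$ give $N=n+z$,
- sum-of-squares programs in an interpolant basis [13].

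Kojima-Shida-Shindoh [15] pointed out that sparse data do not make a search direction cheap, because the Schur complement matrix is dense. They replaced the centrality equation by a centrality inequality, and proved that the resulting inexact directions retain the best known iteration bounds. This leaves the question whether inexact computation can provably reduce the total work.

Suppose that $m$ and $N$ are of order $n$, and let $\omega$ be the exponent of matrix multiplication. Each iteration of a standard method [3, 9] then spends order $n^\omega$ operations on each of two tasks:

(i) factorizing the $m\times m$ Schur complement matrix, and

(ii) factorizing and multiplying dense $n\times n$ iterates.

The total is of order $n^{\omega+1/2}$ per digit of accuracy. Krylov methods [5, 24] address (i), but their guarantees depend on conditioning or nondegeneracy, and they leave (ii) in place.

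Recent general bounds do not improve on $n^{\omega+1/2}$ for this class. Per digit, they include $\sqrt n(mn^2+m^\omega+n^\omega)$ [11], $\sqrt n(m^2+n^4)+m^\omega+n^{2\omega}$ [10], and $n^{13/4+o(1)}$ [26]. Song-Zhang [23] address the case $m\ll n$. For sum-of-squares programs, Jiang-Natura-Weinstein [13] improve $\sqrt nN^\omega$ to about $nN^{1.87}$, but the two bounds agree when $N$ is of order $n$. Faster first-order methods such as [2] depend polynomially on $1/\epsilon$. We know of no earlier exponent below $\omega+1/2$ with logarithmic dependence on $1/\epsilon$, even for the max-cut relaxation.

Our main result, Theorem 5.4, gives such an exponent. It assumes linearly independent constraint matrices and optimal solutions of known size with no duality gap. It needs neither nondegeneracy, strict complementarity nor an interior feasible point. The algorithm is randomized, but only its running time is random, and we count exact real arithmetic operations. With the published bounds on matrix multiplication the expected cost per digit is $O(\sqrt nN^{2.195})$. This is below $\sqrt nN^\omega$ for all $N$, and below the bound of [13] for $N\le n^{1.5}$.

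Table 1: Exponent of $n$ in the cost per digit when $N=O(n)$, up to logarithmic factors.

| Matrix multiplication | Previous | This paper |
|---|---|---|
| classical | 3.5 | 3.25 |
| any exponent $2<\omega\le3$ | $\omega+\frac12$ | $\omega+\frac12-\frac{\omega-2}{2\omega-2}$ |
| the bounds of [1, 25] | 2.872 | 2.695 |

The method takes steps about $\sqrt k$ times as long as the usual short step, and performs tasks (i) and (ii) only a polylogarithmic number of times per step. The remaining work is a fixed-point iteration for the centrality equation. That equation involves a matrix square root, so an exact iteration would still cost $n^\omega$. We replace the square root term by a *minorant*, that is, a lower approximation in the semidefinite order. The main point is that minorants of rank $O(k)$ suffice, for every monotone SDLCP. Under (1), an iteration then needs only products of matrices with $O(k)$ vectors.

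Several ingredients come from earlier work. The fixed-point equation is the matrix form of the one used for linear programs by Jiang-Kyng-Zöcklein [12], who also compute one inverse per long step. Their solver updates single coordinates and relies on the nonlinear term being separable. Our iteration is an inexact Peaceman-Rachford splitting [18], and splitting was applied to barrier problems in [17]. The proximity measure, and the idea of storing only a scaling, appear in Permenter [21]. Our minorants are operator monotone functions of Nyström approximations, as in Persson-Kressner [22]. Low-rank truncation has been justified for first-order methods near strictly complementary low-rank solutions [6]; we make no assumption on the rank of a solution.

Section 2 collects basic material. Section 3 introduces the new centrality inequality, and Section 4 determines the step length. Section 5 states the algorithm and the main theorems. The key lemma behind them is proved in Section 6. The Appendix constructs an initial point.

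## 2. Preliminaries.

### 2.1 Symbols and Notation.

We write $\mathcal S$, $\mathcal S_+$ and $\mathcal S_{++}$ for the $n\times n$ symmetric, positive semidefinite and positive definite matrices. The relation $A\preceq B$ means $B-A\in\mathcal S_+$. We use $A\bullet B=\operatorname{tr}A^TB$, the Frobenius norm $\|\cdot\|_F$, the spectral norm $\|\cdot\|$ and the entrywise product $\circ$. The vector of diagonal entries of $A$ is $\operatorname{diag}A$, and $\operatorname{Diag}$ forms a diagonal or block diagonal matrix.

Two standard facts [4] are used. First, $O\preceq A\preceq B$ implies $A^{1/2}\preceq B^{1/2}$. Second, the sum of the $p$ smallest eigenvalues of $A\in\mathcal S$ is at most $\sum_{i=1}^pw_i^TAw_i$ for any orthonormal $w_1,\ldots,w_p$ (Ky Fan's principle).

An *operation* is an exact real addition, subtraction, multiplication, division, comparison or square root, or a draw of a Gaussian or uniform random number. Fix $\omega\in(2,3]$ such that $p\times p$ matrices can be multiplied in $O(p^\omega)$ operations. Block recursion gives the same bound for inverting a positive definite or triangular matrix and for the Cholesky factorization. Let $M(N,k)\ge N^2$ bound the cost of multiplying an $N\times N$ matrix by an $N\times k$ matrix.

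Matrix square roots are only approximated.

**Lemma 2.1.** *Let $A$ be positive definite with $\|A\|\le\Lambda^2$, and let $0<\eta\le\Lambda/2$. With $O(\log(\Lambda/\eta))$ matrix inversions and multiplications we can compute a rational function $H$ of $A$ such that $A^{1/2}\preceq H\preceq A^{1/2}+\eta I$.*

*Proof:* Start from $H=\Lambda I$ and repeat $H\leftarrow(H+H^{-1}A)/2$. Consider an eigenvalue $s^2$ of $A$ and the corresponding eigenvalue $h\ge s>0$ of $H$. The error $h-s$ becomes $(h-s)^2/(2h)$, which lies in $[0,(h-s)/2]$. ∎

### 2.2 The Monotone SDLCP and a Primal-Dual Pair of SDPs.

Let $\mathcal F$ be an affine subspace of $\mathcal S\times\mathcal S$ of dimension $n(n+1)/2$ that is monotone:

$$(X-X')\bullet(Y-Y')\ge0\quad\text{for all }(X,Y),(X',Y')\in\mathcal F.\tag{2}$$

The monotone SDLCP asks for $(X,Y)\in\mathcal F\cap(\mathcal S_+\times\mathcal S_+)$ with $X\bullet Y=0$. The pair of SDPs

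$$\begin{array}{lll}\mathcal P:&\text{minimize } a^Tx&\text{subject to } X=\sum_{i=1}^mA_ix_i-A_0\in\mathcal S_+,\\[2pt] \mathcal D:&\text{maximize } A_0\bullet Y&\text{subject to } A_i\bullet Y=a_i\ (i=1,\ldots,m),\ Y\in\mathcal S_+\end{array}$$

is the special case where $\mathcal F$ consists of the pairs $(X,Y)$ satisfying the linear equations for some $x$. Then (2) holds with equality, and $X\bullet Y$ is the duality gap.

We assume that

$$(\lambda I,\lambda I)\in\mathcal F\quad\text{for a known }\lambda>0.\tag{3}$$

The Appendix removes this assumption for the SDP. Under (3), each $\mu>0$ determines a unique $(X,Y)\in\mathcal F\cap(\mathcal S_{++}\times\mathcal S_{++})$ with $XY=\mu I$ [16]. These points form the central trajectory.

### 2.3 Scaling.

A *scaling* is a pair $(G,\nu)$ of a nonsingular lower triangular matrix and a positive number. Define

$$\mathcal F(G,\nu)=\left\{\left(\nu^{-1}G^{-1}XG^{-T},\ \nu^{-1}G^TYG\right):(X,Y)\in\mathcal F\right\}.\tag{4}$$

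This subspace is again monotone. The point of the central trajectory with $\mu=\nu^2$ is mapped to a pair $(X_c,X_c^{-1})$. We call $X_c$ the *center* of $\mathcal F(G,\nu)$. The following parametrization is due to Minty [20].

**Lemma 2.2.** *For each scaling there are a matrix $Q=Q(G,\nu)\in\mathcal S$ and a linear map $\mathcal T:\mathcal S\to\mathcal S$ such that $\|\mathcal T(C)\|_F\le\|C\|_F$ for all $C$ and*

$$\mathcal F(G,\nu)=\{(X,Y):X-Y=\mathcal T(X+Y-2I)+Q\}.$$

*Proof:* If $(dX,dY)$ is a difference of two points of $\mathcal F(G,\nu)$, then
$$\|dX+dY\|_F^2-\|dX-dY\|_F^2=4\,dX\bullet dY\ge0.$$
Thus $X-Y$ is a nonexpansive affine function of $X+Y$ on this subspace. By the dimension of the subspace, $X+Y$ takes every value in $\mathcal S$. ∎

### 2.4 Proximity to the Central Trajectory.

For $Z\in\mathcal S$, put

$$\Phi(Z)=(Z^2+4I)^{1/2}-2I,\qquad\Psi(Z)=\tfrac12\left(Z+(Z^2+4I)^{1/2}\right).$$

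The map $\Psi$ is a bijection from $\mathcal S$ to $\mathcal S_{++}$. If $X=\Psi(Z)$, then

$$Z=X-X^{-1},\qquad\Phi(Z)=X+X^{-1}-2I\succeq O,\qquad Z^2=\Phi(Z)^2+4\Phi(Z).\tag{5}$$

For $X,X'\in\mathcal S_{++}$, put
$$\delta(X,X')=X\bullet X'^{-1}+X'\bullet X^{-1}-2n\ge0.$$
We measure the quality of a scaling by $\Delta(G,\nu)=\delta(I,X_c)$. Replacing $G$ by $GL$ replaces $X_c$ by $L^{-1}X_cL^{-T}$, so

$$\Delta(GL,\nu)=\delta(LL^T,X_c).\tag{6}$$

**Lemma 2.3.** *Let $\Delta=\Delta(G,\nu)$, $Z_c=X_c-X_c^{-1}$ and $C_c=\Phi(Z_c)$.*

*(i) $\|Z-Z_c\|_F^2-\|\Phi(Z)-C_c\|_F^2=4\,\delta(\Psi(Z),X_c)$ for every $Z\in\mathcal S$.*

*(ii) $Z_c=\mathcal T(C_c)+Q$, $\ \operatorname{tr}C_c=\Delta$, and $\|Z_c\|_F^2\le\Delta^2+4\Delta$.*

*(iii) $\|Q\|_F\le2\Delta+2$. If $\Delta\le1/8$, then $\|Q\|_F\le1$.*

*(iv) If $\|Q\|_F\le1$, then*
$$X=\nu\,G(I+Q/2)G^T,\qquad Y=\nu\,G^{-T}(I-Q/2)G^{-1}\tag{7}$$
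*defines a point of $\mathcal F\cap(\mathcal S_{++}\times\mathcal S_{++})$ with $X\bullet Y\le n\nu^2$ and $\|X^{1/2}YX^{1/2}-\nu^2I\|_F\le\nu^2/4$.*

*Proof:* (i) Let $X=\Psi(Z)$. By (5), the left hand side is $-4(X-X_c)\bullet(X^{-1}-X_c^{-1})=4\delta(X,X_c)$.

(ii) The two equalities follow from Lemma 2.2 and (5). Since $C_c\succeq O$, we have $\|C_c\|_F\le\Delta$. The last identity of (5) then gives the inequality.

(iii) By (ii), $\|Q\|_F\le\|C_c\|_F+\|Z_c\|_F\le\Delta+\sqrt{\Delta^2+4\Delta}$.

(iv) By Lemma 2.2, $(I+Q/2,I-Q/2)$ lies in $\mathcal F(G,\nu)$, and both matrices are positive definite. Undoing (4) gives (7). The matrix $XY$ is similar to $\nu^2(I-Q^2/4)$, which gives both bounds. ∎

## 3. A Centrality Inequality with Solutions of Low Rank.

### 3.1 Derivation and Definition.

Fix a scaling, and write $Z=X-Y$ and $C=X+Y-2I$. The center is determined by

$$Z=\mathcal T(C)+Q\quad\text{(feasibility)},\qquad C=\Phi(Z)\quad\text{(centrality)}.$$

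As in [15], we keep the feasibility equation and relax the centrality equation. We call $C$ a *$\sigma$-minorant* of $\Phi(Z)$ if

$$O\preceq C\preceq\Phi(Z)\preceq C+\sigma I.\tag{8}$$

The inequality in [15] bounds the error in the Frobenius norm. That would be too restrictive here. If $\Phi(Z)$ has $2r$ eigenvalues equal to $k/(2r)$, every approximation of rank $r=O(k)$ has a Frobenius error of order at least $\sqrt k$, while its spectral error can be a small constant. The next lemma shows that the spectral error is what matters, provided that the approximation is from below.

**Lemma 3.1.** *Let $C$ be a $\sigma$-minorant of $\Phi(Z)$, and let $Z^+=\mathcal T(C)+Q$. Then $\|Z^+\|_F\le\|Z\|_F+\|Q\|_F$ and*

$$\|Z^+-Z_c\|_F^2\le\|Z-Z_c\|_F^2-4\,\delta(\Psi(Z),X_c)+2\sigma\Delta.$$

*Proof:* By (8), $(\Phi(Z)-C)\bullet(\Phi(Z)+C)\ge0$. Together with (5), this gives $\|C\|_F\le\|\Phi(Z)\|_F\le\|Z\|_F$, and the first assertion follows. By Lemma 2.2 and (ii) of Lemma 2.3,

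$$\begin{aligned}\|Z^+-Z_c\|_F^2&\le\|C-C_c\|_F^2\\&=\|\Phi(Z)-C_c\|_F^2+\left(\|C\|_F^2-\|\Phi(Z)\|_F^2\right)+2\,C_c\bullet(\Phi(Z)-C)\\&\le\|\Phi(Z)-C_c\|_F^2+2\sigma\Delta.\end{aligned}$$

Now apply (i) of Lemma 2.3. ∎

### 3.2 Computation of a Minorant.

Suppose that $\|Z\|\le\Lambda-2$. Let $r$ be a positive integer and $0<\eta\le1$.

**Procedure 3.2.**

*Step 1:* If $r\ge n$, let $P=I$. Otherwise draw an $n\times r$ standard Gaussian matrix $\Omega$. Use the Gram-Schmidt process to find a matrix $P$ whose columns are an orthonormal basis of the range of $Z\Omega$.

*Step 2:* Let $U=ZP$. Apply Lemma 2.1 to $U^TU+4I$ to obtain $H$, and let $\Gamma=(H+2I)^{-1}$.

*Step 3:* Return $C=U\Gamma U^T$ in factored form. If $P$ has no columns, return $C=O$. ∎

**Lemma 3.3.** *The matrix $C$ has rank at most $r$. It is a $\sigma$-minorant of $\Phi(Z)$ for $\sigma=\|(I-PP^T)Z\|+\eta$.*

*Proof:* The rank bound is clear. Let $s=\|(I-PP^T)Z\|$ and
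$$f(t)=\sqrt{t+4}-2=\frac{t}{\sqrt{t+4}+2}.$$
Since $Z^2-UU^T=Z(I-PP^T)Z$, we have $UU^T\preceq Z^2\preceq UU^T+s^2I$. Monotonicity of the square root gives

$$f(UU^T)\preceq\Phi(Z)\preceq f(UU^T+s^2I)\preceq f(UU^T)+sI.$$

The singular value decomposition of $U$ shows that $C$ is a function of $UU^T$. It maps an eigenvalue $t$ to $t/(h+2)$, where $0\le h-\sqrt{t+4}\le\eta$. Moreover,
$$0\le f(t)-\frac t{h+2}\le\frac{t\eta}{(\sqrt{t+4}+2)^2}\le\eta.$$
Hence $O\preceq C\preceq f(UU^T)\preceq C+\eta I$, and (8) follows. ∎

To bound $\sigma$ we use the following result.

**Lemma 3.4.** [8, Theorem 10.6] *Let $Z$ have singular values $s_1\ge\cdots\ge s_n$. Let $\ell,p\ge2$ and $r=\ell+p<n$. Then*

$$\mathbb E\,\|(I-PP^T)Z\|\le\left(1+\sqrt{\frac{\ell}{p-1}}\right)s_{\ell+1}+\frac{e\sqrt{\ell+p}}p\Big(\sum_{j>\ell}s_j^2\Big)^{1/2}.$$

## 4. Step Length.

A predictor step reduces $\nu$ and leaves $G$ unchanged. The corrector in Section 5 works whenever $\Delta\le k$. This permits a step of order $\sqrt{k/n}$.

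**Lemma 4.1.** *Let $3\le k\le n$ and $\beta=1-\frac14\sqrt{k/n}$. If $\|Q(G,\nu)\|_F\le1$, then $\Delta(G,\beta\nu)\le k$.*

*Proof:* Let $Q=Q(G,\nu)$, and let $X_c$, $Z_c$ and $\Delta$ refer to $(G,\beta\nu)$. Both $(\beta X_c,\beta X_c^{-1})$ and $(I+Q/2,I-Q/2)$ lie in $\mathcal F(G,\nu)$. Monotonicity gives

$$\beta\left(2n+\Delta-\tfrac12Q\bullet Z_c\right)\le\beta^2n+n-\tfrac14\|Q\|_F^2.$$

By (ii) of Lemma 2.3, $Q\bullet Z_c\le\|Z_c\|_F\le\Delta+2$. Since $\beta\ge3/4$, we obtain
$$\Delta\le2+\frac{2n(1-\beta)^2}\beta\le2+\frac k6\le k.\qquad∎$$

## 5. Predictor-Corrector Algorithm.

Choose an integer $k$ with $3\le k\le n$ and a target gap $g\in(0,n\lambda^2/2]$. Take $\beta$ as in Lemma 4.1, and define

$$\begin{gathered}\ell=5001k,\qquad r=2\ell+1,\qquad T=4(k+4),\qquad J=\lceil\log_4(200k)\rceil,\\ \Lambda=3kT+2,\qquad\eta=1/(200n\Lambda).\end{gathered}$$

**Procedure 5.1** (correction of a scaling $(G,\nu)$).

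*Step 1:* Compute $Q$ and a representation of $\mathcal T$. If $\|Q\|_F>3k$, report failure.

*Step 2:* Draw $t$ uniformly from $\{0,1,\ldots,T-1\}$, and let $Z^0=O$.

*Step 3:* For $s=0,\ldots,t-1$, apply Procedure 3.2 to $Z^s$ to obtain $C^s$, and let $Z^{s+1}=\mathcal T(C^s)+Q$.

*Step 4:* Apply Lemma 2.1 to $(Z^t)^2+4I$ to obtain $H$. Compute the Cholesky factorization $LL^T=(Z^t+H)/2$, and replace $G$ by $GL$. ∎

Unless Step 1 reports failure, Lemma 3.1 gives $\|Z^s\|_F\le3ks\le\Lambda-2$ for $s\le T$. Also $(Z^t+H)/2\succeq\Psi(Z^t)$ is positive definite. So all the steps are well defined.

**Algorithm 5.2.**

*Step 0:* Let $(G,\nu)=(I,\lambda)$.

*Step 1:* If $n\nu^2\le g$, output the point (7) and stop.

*Step 2 (Predictor Step):* Let $(G',\nu')=(G,\beta\nu)$.

*Step 3 (Corrector Step):* Apply Procedure 5.1 to $(G',\nu')$ successively $J$ times. If a failure is reported, go to Step 2.

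*Step 4:* If $\|Q(G',\nu')\|_F\le1$, accept $(G',\nu')$ as the new $(G,\nu)$. In either case, go to Step 1. ∎

**Theorem 5.3.** *Suppose that the monotone SDLCP satisfies (3).*

*(i) At every visit to Step 1, the point (7) has the properties in (iv) of Lemma 2.3. In particular, the output is an interior feasible point with $X\bullet Y\le g$.*

*(ii) Given the past, each pass starting at Step 2 ends in acceptance with probability at least $1/2$.*

*(iii) The expected number of calls of Procedure 5.1 is $O(\sqrt{n/k}\,\log k\,\log(n\lambda^2/g))$. In each call, Step 3 applies $\mathcal T$ to $O(k)$ matrices of rank $O(k)$.*

The next theorem is our main result. It does not assume (3).

**Theorem 5.4.** *Let $A_1,\ldots,A_m$ be linearly independent and given in the form (1), with $n\le N\le n^2$. Let $b\ge1$ be a given upper bound on all $|a_i|$ and on $\|A_0\|_F,\ldots,\|A_m\|_F$. Suppose that $\mathcal P$ and $\mathcal D$ have optimal solutions $(x^*,X^*)$ and $Y^*$ with a common value $v^*$ and with $\operatorname{tr}X^*+\operatorname{tr}Y^*\le b$. Let $0<\epsilon\le1/2$, and let $k$ be an integer with $3\le k\le\max\{3,\sqrt N\}$.*

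*Then a randomized algorithm computes $x\in\mathbb R^m$ and $X,Y\in\mathcal S_{++}$ such that each of*

$$\Big\|\sum_{i=1}^mA_ix_i-A_0-X\Big\|_F,\quad\max_i|A_i\bullet Y-a_i|,\quad X\bullet Y,\quad|a^Tx-v^*|,\quad|A_0\bullet Y-v^*|\tag{9}$$

*is at most $\epsilon$. Its expected number of operations is*

$$O\left(\sqrt{\frac nk}\,\Big(N^\omega\log N+k\,M(N,k)\Big)\log k\,\log\frac{nb}\epsilon\right).\tag{10}$$

**Corollary 5.5.** *Under the assumptions of Theorem 5.4, suitable choices of $k$ give the expected operation counts*

*(i) $O\big(\sqrt n\,N^{\omega-\frac{\omega-2}{2\omega-2}}\log^2N\,\log(nb/\epsilon)\big)$, using only square matrix multiplication, and*

*(ii) $O\big(\sqrt n\,N^{2.195}\log(nb/\epsilon)\big)$, using the algorithms of [1, 25].*

*Furthermore,*

*(iii) for the max-cut relaxation, where $m=n$, $A_i=e_ie_i^T$, $a_i=1$ and $A_0\in\mathcal S$ is arbitrary, exactly feasible solutions of $\mathcal P$ and $\mathcal D$ with objective values within $\epsilon$ of $v^*$ can be computed in $O\big(n^{2.695}\log((2+\|A_0\|_F)/\epsilon)\big)$ expected operations.*

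These results rest on the following lemma, which is proved in Section 6.

**Lemma 5.6.** *If $\Delta(G,\nu)\le k$, then Procedure 5.1 does not report failure, and*

$$\mathbb E\,\Delta(GL,\nu)\le\frac14\Delta(G,\nu)+\frac1{200}.$$

*Proof of Theorem 5.3:* (i) By (3), $Q(I,\lambda)=O$. Step 4 preserves $\|Q\|_F\le1$, so (iv) of Lemma 2.3 applies.

(ii) Condition on the past. Let $\Delta_j$ be the value of $\Delta(G',\nu')$ after $j$ calls in Step 3. Lemma 4.1 gives $\Delta_0\le k$. Let $\mathcal A_j$ be the event that $\Delta_0,\ldots,\Delta_j\le k$. On this event, call $j+1$ does not fail.

Put $e_0=\Delta_0$ and $e_j=\mathbb E[\Delta_j\mathbf 1_{\mathcal A_{j-1}}]$. By Lemma 5.6, $e_j\le e_{j-1}/4+1/200$, and hence $e_j\le4^{-j}k+1/150$. Markov's inequality and $J\le2k$ give

$$\Pr(\mathcal A_{J-1}\text{ does not occur})\le\sum_{j=1}^{J-1}\frac{e_j}k\le\frac13+\frac1{75},$$

$$\Pr(\mathcal A_{J-1}\text{ occurs and }\Delta_J>1/8)\le8e_J\le\frac8{200}+\frac8{150}.$$

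The sum of these bounds is less than $1/2$. Outside the two events $\Delta_J\le1/8$, and Step 4 accepts by (iii) of Lemma 2.3.

(iii) The algorithm stops after at most $1+2\sqrt{n/k}\,\ln(n\lambda^2/g)$ acceptances. By (ii), each acceptance takes at most $2J$ calls in expectation. The last assertion follows from Lemma 3.3. ∎

*Proof of Theorem 5.4:* The Appendix constructs a pair of SDPs of order $n+2$ that satisfies (3) with $\lambda=6nb$. Its constraint matrices are linearly independent and have the form (1) with $O(N)$ vectors. Any interior feasible point of that pair with gap at most $g=\epsilon/(2n+4)$ yields the bounds (9).

Apply Algorithm 5.2 to this pair, for which we keep the notation $n,m,N,A_i,v_j,E$. By Theorem 5.3, it suffices to implement Procedure 5.1 in $O(N^\omega\log N+kM(N,k))$ operations.

*Cost of Step 1.* Let $V=G^{-1}[v_1,\ldots,v_N]$, and let $\Pi$ be the orthogonal projection of $\mathcal S$ onto the span of the matrices $G^{-1}A_iG^{-T}$, $i=1,\ldots,m$. Their Gram matrix is the Schur complement matrix

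$$B=E^T\big((V^TV)\circ(V^TV)\big)E.$$

It is positive definite, and $m\le N$. With $K=EB^{-1}E^T$, we have

$$\Pi(C)=V\operatorname{Diag}\big(K\operatorname{diag}(V^TCV)\big)V^T.\tag{11}$$

Let $(\bar X,\bar Y)$ be the image of $(\lambda I,\lambda I)$ under (4). A pair $(X,Y)$ lies in $\mathcal F(G,\nu)$ exactly when $X-\bar X$ is in the range of $\Pi$ and $Y-\bar Y$ is in its kernel. Therefore

$$\mathcal T(C)=2\Pi(C)-C,\qquad Q=\mathcal T(2I-\bar X-\bar Y)+\bar X-\bar Y.$$

We compute and store $V$, $K$ and $Q$ in $O(N^\omega)$ operations.

*Cost of Step 3.* We do not form the matrices $Z^s$. If $C^s=U\Gamma U^T$, then (11) gives

$$Z^{s+1}=Q+V\operatorname{Diag}(y)V^T-U\Gamma U^T,\qquad y=2K\operatorname{diag}\big((V^TU)\Gamma(V^TU)^T\big).\tag{12}$$

Here $r=O(k)=O(\sqrt N)$. The product $V^TU$ costs $O(M(N,k))$, and $y$ then costs $O(Nr^2+N^2)=O(N^2)$.

Procedure 3.2 accesses $Z^{s+1}$ only through two products with matrices of at most $r$ columns. By (12), each costs $O(M(N,k))$. Its other work costs $O(nr^2+r^3\log N)=O(N^2)$ with classical algorithms. Thus Step 3 costs $O(kM(N,k))$ in total.

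*Cost of Step 4.* We form $Z^t$ from (12) in $O(N^\omega)$ operations. Lemma 2.1 and the Cholesky factorization take $O(n^\omega\log N)$ operations.

Finally, each acceptance test costs $O(N^\omega)$. So does forming the output (7) and recovering $x$ from it by one linear system with the matrix $B$. ∎

*Proof of Corollary 5.5:* Take $k=\max\{3,\lfloor N^\rho\rfloor\}$ with $0<\rho\le1/2$. If $kM(N,k)=O(N^\omega)$, then (10) is
$$O\big(\sqrt n\,N^{\omega-\rho/2}\log^2N\,\log(nb/\epsilon)\big).$$

(i) Splitting into $k\times k$ blocks gives $M(N,k)=O(N^2k^{\omega-2})$. Take $\rho=(\omega-2)/(\omega-1)$.

(ii) By [1] we may take $\omega=2.3714$. By [25], $M(N,N^\alpha)=N^{2+o(1)}$ for $\alpha=0.3213$. The exponent of $M(N,N^\rho)$ is convex in $\rho$ [19]. For $\rho=0.3536$ it is therefore at most
$$2+(\omega-2)\frac{\rho-\alpha}{1-\alpha}<2.0177.$$
Hence $kM(N,k)=O(N^\omega)$. Since $\omega-\rho/2=2.1946$, the exponent $2.195$ absorbs any fixed power of $\log N$.

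(iii) Both problems have interior feasible points, so optimal solutions with no gap exist. We have $\operatorname{tr}Y^*=n$ and $\operatorname{tr}X^*=v^*-\operatorname{tr}A_0\le2n\|A_0\|_F$. Thus $b=3n(1+\|A_0\|_F)$ is valid. Apply (ii) with accuracy $\epsilon'=\epsilon/(2b)$, and define

$$x_i'=x_i+\epsilon',\qquad Y'=\frac{Y+\operatorname{Diag}\big((1+\epsilon'-Y_{ii})_{i=1}^n\big)}{1+\epsilon'}.$$

By (9), $x'$ and $Y'$ are feasible. Also $\|Y'-Y\|_F\le3n\epsilon'$. Each objective value changes by at most $b\epsilon'$, and so remains within $\epsilon$ of $v^*$. ∎

## 6. Proof of Lemma 5.6.

Throughout this section, the scaling is fixed and $\Delta=\Delta(G,\nu)\le k$.

By Lemma 3.1, an iteration gains $4\delta(\Psi(Z),X_c)$ and loses $2\sigma\Delta$. An iterate may be far from the center, and then $\Phi(Z)$ need not be close to a matrix of rank $r$. We show that the gain grows quickly enough to pay for this. Lemma 6.1 bounds the small eigenvalues of $\Phi(Z)$ in terms of the gain, and Lemma 6.2 turns this into a bound on the loss.

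**Lemma 6.1.** *Let $Z\in\mathcal S$ and $d=\delta(\Psi(Z),X_c)$. Let $c_1\ge\cdots\ge c_n$ be the eigenvalues of $\Phi(Z)$. Then*

$$\sum_{j>k}c_j\le2\Delta+3d.$$

*Proof:* Let $X=\Psi(Z)$. Let $w_1,\ldots,w_n$ be orthonormal eigenvectors of $X_c$, with eigenvalues $\xi_1,\ldots,\xi_n$. Define

$$\gamma_i=\xi_i+\xi_i^{-1}-2,\qquad p_i=\xi_i^{-1}w_i^TXw_i,\qquad q_i=\xi_i\,w_i^TX^{-1}w_i,\qquad d_i=p_i+q_i-2.$$

The Cauchy-Schwarz inequality gives $p_iq_i\ge1$. Hence $d_i\ge0$ and $\xi_i^{-1}p_i+\xi_iq_i\ge2$. We also have $\gamma_i\ge0$, $\sum_i\gamma_i=\Delta$ and $\sum_id_i=d$. By (5),

$$\begin{aligned}w_i^T\Phi(Z)w_i&=\xi_ip_i+\xi_i^{-1}q_i-2\\&\le(\xi_i+\xi_i^{-1})(p_i+q_i)-4\\&=2\gamma_i+2d_i+\gamma_id_i.\end{aligned}$$

Since $\Delta\le k$, at least $n-k$ indices satisfy $\gamma_i\le1$. For these indices, the last expression is at most $2\gamma_i+3d_i$. Sum over $n-k$ of them and apply Ky Fan's principle. ∎

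**Lemma 6.2.** *Let $\|Z\|\le\Lambda-2$ and $d=\delta(\Psi(Z),X_c)$. Then the number $\sigma$ of Lemma 3.3 satisfies*

$$2\Delta\,\mathbb E\,\sigma\le\tfrac12\Delta+\tfrac34d.$$

*Proof:* Put $\tau=2\Delta+3d$, $h=\ell-k=5000k$ and $u=\tau/h$. We first show that

$$\mathbb E\,\sigma\le6u+12\sqrt u+\eta.\tag{13}$$

If $r\ge n$, then $\sigma=\eta$ and (13) holds. Assume that $r<n$. By Lemma 6.1,
$$h\,c_{\ell+1}\le\sum_{j=k+1}^{\ell}c_j\le\tau,$$
so $c_j\le u$ for all $j>\ell$. By (5), the singular values of $Z$ satisfy $s_j^2=c_j(c_j+4)$. Therefore

$$s_{\ell+1}^2\le u(u+4),\qquad\sum_{j>\ell}s_j^2\le(u+4)\tau=h\,u(u+4).$$

Apply Lemma 3.4 with $p=\ell+1$. The first coefficient there equals $2$, and the second is at most $e\sqrt{2/h}\le4/\sqrt h$. Thus
$$\mathbb E\,\sigma\le6\sqrt{u(u+4)}+\eta,$$
which implies (13).

Now $\Delta\le k$ gives $\Delta u\le\tau/5000$. Since $\Delta\le\tau/2$, we also have $\Delta\sqrt u=\sqrt{\Delta\cdot\Delta u}\le\tau/100$. Multiplying (13) by $2\Delta$ and using $\eta\le1/200$, we obtain

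$$2\Delta\,\mathbb E\,\sigma\le\left(\frac{12}{5000}+\frac{24}{100}+\frac1{200}\right)\tau\le\frac\tau4.\qquad∎$$

We can now prove Lemma 5.6. By (iii) of Lemma 2.3, $\|Q\|_F\le2k+2\le3k$, so no failure is reported.

For the analysis, continue Step 3 of Procedure 5.1 up to $Z^T$. This sequence is bounded and independent of $t$. Put $d_s=\delta(\Psi(Z^s),X_c)$. Each application of Procedure 3.2 uses fresh random numbers, so Lemmas 3.1, 3.3 and 6.2 give

$$\mathbb E\,\|Z^{s+1}-Z_c\|_F^2\le\mathbb E\,\|Z^s-Z_c\|_F^2-\frac{13}4\,\mathbb E\,d_s+\frac\Delta2.$$

By (ii) of Lemma 2.3, $\|Z^0-Z_c\|_F^2\le(k+4)\Delta=T\Delta/4$. Summing over $s=0,\ldots,T-1$ yields

$$\mathbb E\,d_t=\frac1T\sum_{s=0}^{T-1}\mathbb E\,d_s\le\frac4{13}\left(\frac\Delta4+\frac\Delta2\right)=\frac3{13}\Delta.\tag{14}$$

It remains to account for the approximate square root in Step 4. Let $X=\Psi(Z^t)$. Then $\|X^{-1}\|\le\|Z^t\|+1\le\Lambda$, and hence

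$$X\preceq LL^T\preceq X+\frac\eta2I\preceq\left(1+\frac1{400n}\right)X.$$

In particular, $(LL^T)^{-1}\preceq X^{-1}$. By (6) and $X\bullet X_c^{-1}\le d_t+2n$,

$$\Delta(GL,\nu)\le d_t+\frac{d_t+2n}{400n}\le\frac{401}{400}\,d_t+\frac1{200}.$$

Take expectations and use (14). Since $\frac{401}{400}\cdot\frac3{13}<\frac14$, the lemma follows. ∎

## 7. Concluding Remarks.

The form (1) was used only to count operations. Theorem 5.3 shows that, for every monotone SDLCP satisfying (3), the nonlinear term of the centrality equation can be replaced by matrices of rank $O(k)$ in all inner iterations of a step of length $\sqrt{k/n}$. Any other structure that makes $\mathcal T$ cheap on such matrices can be exploited in the same way.

Better matrix multiplication would improve the result. If $\omega\le2.3213$, the choice $k\approx N^{\omega-2}$ in (10) gives the exponent $(\omega+3)/2+o(1)$ for $N=O(n)$. A manuscript cited in [12] claims $\omega\le2.25$. We have not used this claim; it would give $2.625$, against $2.75$ for the standard method. The gain disappears as $\omega$ tends to $2$.

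We have not analyzed rounding errors or tried to reduce the constants, and we make no claim about practical speed. The method also still stores the Schur complement matrix, so it does not resolve the memory difficulty raised in [15]. We do not know whether the max-cut relaxation can be solved in nearly $n^3$ classical operations per digit, which is the cost of a single Cholesky factorization.

## Appendix.

We give the reduction used in the proof of Theorem 5.4, under the assumptions of that theorem. It is a big-$M$ construction of the kind used for linear programs in [14].

### A1. The Artificial Problems.

Let $\lambda=6nb$ and $h_i=a_i/\lambda-\operatorname{tr}A_i$. Define matrices of order $n+2$ by

$$\hat A_0=\operatorname{Diag}(A_0,0,-\lambda),\qquad\hat A_i=\operatorname{Diag}(A_i,0,h_i)\quad(1\le i\le m),$$
$$\hat A_{m+1}=\operatorname{Diag}(I+A_0/\lambda,\,1,\,0).$$

Let $a_{m+1}=\lambda\operatorname{tr}\hat A_{m+1}=\lambda(n+1)+\operatorname{tr}A_0$. Consider the pair of SDPs with these data. We continue to write $x$ and $a$ for the first $m$ components, and we write $\xi=x_{m+1}$.

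The matrices $\hat A_1,\ldots,\hat A_{m+1}$ are linearly independent. The choice $x=0$, $\xi=\lambda$ gives $\hat X=\lambda I$, and $\hat Y=\lambda I$ satisfies the dual equations. Hence (3) holds.

Every symmetric matrix $S$ with columns $s_j$ can be written as

$$S=\frac14\sum_j\left((e_j+s_j)(e_j+s_j)^T-(e_j-s_j)(e_j-s_j)^T\right).$$

Apply this to $\hat A_{m+1}$, extend the vectors $v_j$ by zeros, and add the vector $e_{n+2}$. This gives a representation (1) with $N+2n+5=O(N)$ vectors. The whole construction takes $O(N^2)$ operations.

### A2. Recovering an Approximate Solution.

The choice $x=x^*$, $\xi=0$ gives $\hat X^*=\operatorname{Diag}(X^*,0,\zeta)$, and $\hat Y^*=\operatorname{Diag}(Y^*,\theta,0)$ satisfies the dual equations, where

$$\zeta=\lambda+\frac{v^*}\lambda-\operatorname{tr}X^*-\operatorname{tr}A_0,\qquad\theta=\lambda(n+1)+\operatorname{tr}A_0-\operatorname{tr}Y^*-\frac{v^*}\lambda.$$

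We have $|v^*|=|A_0\bullet Y^*|\le b^2$ and $|\operatorname{tr}A_0|\le nb$. Hence $\zeta,\theta\ge\lambda/2$. Since $\hat X^*\bullet\hat Y^*=0$, this pair is optimal, with value $v^*$.

Now let $(x,\xi,\hat X)$ and $\hat Y$ be interior feasible solutions with $\hat X\bullet\hat Y\le g$. Let $X$ and $Y$ be the leading $n\times n$ blocks, and let $\upsilon=\hat Y_{n+2,n+2}$. The matrices $X$ and $Y$ are positive definite. Since $\hat X$ is block diagonal, $X\bullet Y\le g$. Equality in (2) gives

$$\xi\theta+\upsilon\zeta\le\hat X\bullet\hat Y^*+\hat X^*\bullet\hat Y=\hat X\bullet\hat Y\le g.$$

Thus $\xi,\upsilon\le2g/\lambda$. Using $|h_i|\le2\sqrt n\,b$, we obtain

$$\Big\|\sum_{i=1}^mA_ix_i-A_0-X\Big\|_F=\xi\,\|I+A_0/\lambda\|_F\le g,\qquad|A_i\bullet Y-a_i|=\upsilon|h_i|\le g.$$

Finally, weak duality for the artificial problems gives

$$0\le a^Tx+a_{m+1}\xi-v^*\le g,\qquad0\le v^*-A_0\bullet Y+\lambda\upsilon\le g.$$

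Since $0\le a_{m+1}\le\lambda(n+2)$, it follows that $|a^Tx-v^*|\le(2n+4)g$ and $|A_0\bullet Y-v^*|\le2g$. With $g=\epsilon/(2n+4)$, all five quantities in (9) are at most $\epsilon$. ∎
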